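# A Direct Convergence Proof for Subspace Correction Methods for Nearly Singular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lee, Wu, Xu and Zikatanov on successive subspace correction methods for finite dimensional symmetric systems $(A_0+\epsilon A_1)u=f$, with $A_0$ positive semi-definite and $A_1$ positive definite. The theorem bounds the convergence rate independently of $\epsilon>0$. It assumes that the kernel of $A_0$ is the sum of the local kernels, and that the subspace solvers are exact or uniformly contractive. Our proof consists of one summation by parts and the Cauchy–Schwarz inequality, applied separately to the two orthogonal components of the error. It uses neither the Xu–Zikatanov identity nor adjoints or symmetrizations of the solvers. Under the same assumptions, it improves both original bounds on $(1-\|E\|_a^2)^{-1}$, where $E$ is the error transfer operator, by a factor of at least two.

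*Keywords:* Nearly singular problems; subspace corrections; kernel decomposition; parameter independent convergence.

AMS Subject Classification: 65F10, 65N22, 65N55

## 1. Introduction

This paper concerns the iterative solution of the following problem: Find $u\in V$ such that

$$Au=(A_0+\epsilon A_1)u=f. \tag{1.1}$$

Here $V\ne\{0\}$ is a real Hilbert space of finite dimension, $A_0$ and $A_1$ are symmetric, $A_0$ is positive semi-definite, $A_1$ is positive definite, and $\epsilon>0$. Such systems arise in $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems, in nearly incompressible elasticity, and in augmented Lagrangian methods.

A method based on a splitting $V=\sum_iV_i$ may slow down without bound as $\epsilon\to0$. This already happens for the Gauss–Seidel method with

$$A_0=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad A_1=I, \tag{1.2}$$

as observed by Lee, Wu, Xu and Zikatanov in Ref. 8. Their main result (Theorems 4.2 and 4.3 there) is an explicit $\epsilon$-independent bound on the rate of the successive method. It requires that each vector in the kernel of $A_0$ be a sum of kernel vectors from the $V_i$, and that the subspace solvers be exact or uniformly contractive.

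The role of local kernels appears earlier in the work of Schöberl (Ref. 11). Later developments include parallel methods (Ref. 12), convex problems (Ref. 6), Kaczmarz methods (Ref. 5), and several semi-definite terms (Refs. 1 and 7).

The proof in Ref. 8 starts from the Xu–Zikatanov identity (Ref. 14), an exact sup–inf formula for the convergence rate. For inexact solvers, the formula contains the adjoints $T_i^*$ and the inverses of $T_i+T_i^*-T_i^*T_i$, which then have to be estimated and removed. Finally, a decomposition of a kernel vector is added to a decomposition of its complement, and the two are separated again at the cost of a factor two. Other proofs and extensions of the identity are given in Refs. 3, 4, 9 and 10. These can replace the first step, but the remaining steps are still needed.

Our goal is to prove the theorem without any of these three steps. Let $e$ be the error, and let $D$ be the decrease of its squared energy norm in one sweep. We show that, for *any* test vector $v$,

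$$a(e,v)^2\le D\cdot(\text{cost of any decomposition of }v).$$

We then take for $v$, in turn, the kernel component of $e$ and its orthogonal complement. Each has squared norm bounded by an $\epsilon$-independent multiple of $D$, and adding the two bounds finishes the proof. The whole argument is in Lemma 3.1 and Theorem 3.1, and it relies on no earlier convergence result.

The tools are classical. The energy balance and the telescoping sum go back to Bramble, Pasciak, Wang and Xu (Ref. 2; see also Ref. 13), where the vector being decomposed is the error itself. They also appear, with an arbitrary comparison vector, in Park's proof of a nonlinear Xu–Zikatanov identity (Ref. 9). Lemma 3.1 may be viewed as a dual form of the upper bound in that identity. The splitting of $V$ and the form of the constants come from Ref. 8. What we contribute is the observation that testing with the two components separately gives the full estimates of Ref. 8 at once, with smaller constants.

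Section 2 fixes the notation and the algorithm. Section 3 contains the assumptions and the proof. In Sec. 4 we return to (1.2) and show that the kernel assumption cannot be dropped. Section 5 concludes the paper.

## 2. Notation and Preliminaries

For $k=0,1$, let $a_k(u,v)=(A_ku,v)$ and $|v|_k^2=a_k(v,v)$. We put $a=a_0+\epsilon a_1$, so that

$$\|v\|_a^2=|v|_0^2+\epsilon|v|_1^2 .$$

Let $\mathcal N$ be the kernel of $A_0$ and $\mathcal N^\perp$ its $a_1$-orthogonal complement. Since $a_0(\varphi,\cdot)=0$ for $\varphi\in\mathcal N$, the splitting $V=\mathcal N^\perp\oplus\mathcal N$ is $a$-orthogonal for every $\epsilon$. Note that $|\cdot|_0$ is a norm on $\mathcal N^\perp$.

We fix subspaces with $V=\sum_{i=1}^JV_i$, and denote by $P_i$ the $a$-orthogonal projection onto $V_i$. For $k=0,1$, we define $P_{i,k}:V\to V_i$ by

$$a_k(P_{i,k}z,x)=a_k(z,x),\qquad\forall\,x\in V_i. \tag{2.1}$$

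For $k=0$, both sides vanish when $x\in V_i\cap\mathcal N$, so we solve (2.1) in a fixed complement of $V_i\cap\mathcal N$ in $V_i$. The value of $|P_{i,0}z|_0$ does not depend on this complement, and it is zero for $z\in\mathcal N$.

Each $V_i$ carries a nondegenerate bilinear form $a^i$, which may be nonsymmetric and may depend on $\epsilon$.

**Algorithm 2.1.** Given an approximation $\tilde u$, one sweep consists of the following steps for $i=1,\dots,J$: find $d_i\in V_i$ with

$$a^i(d_i,x)=(f,x)-a(\tilde u,x),\qquad\forall\,x\in V_i,$$

and replace $\tilde u$ by $\tilde u+d_i$.

Define $T_i:V\to V_i$ by $a^i(T_iz,x)=a(z,x)$ for all $x\in V_i$. Then $T_i=T_iP_i$, and one sweep maps the error $e=u-\tilde u$ to $Ee$, where

$$E=(I-T_J)\cdots(I-T_1).$$

The solvers are called *exact* if $T_i=P_i$ for all $i$.

## 3. Abstract Convergence Analysis

### 3.1. *Abstract assumptions*

We use the assumptions of Ref. 8.

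**(A1)** $\mathcal N=\sum_{i=1}^J(V_i\cap\mathcal N)$.

**(A2)** There are $\omega_i\in(0,2)$ and $\mu_i>0$, independent of $\epsilon$, such that

$$\mu_i\|x\|_a^2\le\|T_ix\|_a^2\le\omega_i\,a(T_ix,x),\qquad\forall\,x\in V_i .$$

Exact solvers satisfy (A2) with $\omega_i=\mu_i=1$. We write $\theta_i=\omega_i/(2-\omega_i)$.

A *decomposition* of $v$ is a tuple $\mathbf v=(v_1,\dots,v_J)$ with $v_i\in V_i$ and $\sum_iv_i=v$. Its tails are $t_i=\sum_{j>i}v_j$, so $t_0=v$ and $t_J=0$. For $k=0,1$, its cost is

$$Q_k(\mathbf v)=\sum_{i=1}^J|P_{i,k}t_{i-1}|_k^2\qquad\text{(exact solvers)}, \tag{3.1}$$

$$Q_k(\mathbf v)=\sum_{i=1}^J2\theta_i\big(\mu_i^{-1}|v_i|_k^2+|P_{i,k}t_i|_k^2\big)\qquad\text{(general solvers)}. \tag{3.2}$$

With either choice, we set

$$K_\perp=\sup_{0\ne v\in\mathcal N^\perp}\ \inf_{\mathbf v}\ \max_{k=0,1}\frac{Q_k(\mathbf v)}{|v|_k^2},\qquad K_{\mathcal N}=\sup_{0\ne\varphi\in\mathcal N}\ \inf_{\boldsymbol\varphi}\frac{Q_1(\boldsymbol\varphi)}{|\varphi|_1^2}. \tag{3.3}$$

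Here $\mathbf v$ runs over all decompositions of $v$, and $\boldsymbol\varphi$ over the decompositions of $\varphi$ with every $\varphi_i\in V_i\cap\mathcal N$. A supremum over the empty set is zero.

Neither constant involves $\epsilon$, and under (A1) both are finite. Indeed, decompose each vector in a basis of $\mathcal N^\perp$ or $\mathcal N$, using (A1) for the latter, and extend linearly. Each quotient in (3.3) then becomes a quadratic form divided by a positive definite one on a finite dimensional space.

### 3.2. *Convergence estimate for Algorithm* 2.1

The following lemma is the only one we need. It does not require (A1).

**Lemma 3.1.** *Suppose that the solvers are exact and $Q_k$ is given by (3.1), or that (A2) holds and $Q_k$ is given by (3.2). Let $e\in V$ and $D=\|e\|_a^2-\|Ee\|_a^2$. Then $D\ge0$, and every decomposition $\mathbf v$ of every $v\in V$ satisfies*

$$a(e,v)^2\le D\,\big(Q_0(\mathbf v)+\epsilon Q_1(\mathbf v)\big). \tag{3.4}$$

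**Proof.** Put $e_0=e$, $d_i=T_ie_{i-1}$ and $e_i=e_{i-1}-d_i$, so that $e_J=Ee$. Summation by parts gives

$$a(e,v)=\sum_{i=1}^J\big(a(e_{i-1},t_{i-1})-a(e_i,t_i)\big)=\sum_{i=1}^J\big(a(e_{i-1},v_i)+a(d_i,t_i)\big). \tag{3.5}$$

Write $[z]_i^2=|P_{i,0}z|_0^2+\epsilon|P_{i,1}z|_1^2$. Since $d_i\in V_i$, (2.1) and the Cauchy–Schwarz inequality give, for all $z\in V$,

$$|a(d_i,z)|=|a_0(d_i,P_{i,0}z)+\epsilon a_1(d_i,P_{i,1}z)|\le\|d_i\|_a\,[z]_i. \tag{3.6}$$

*Exact solvers.* Here $e_i$ is $a$-orthogonal to $V_i$. Hence $D=\sum_i\|d_i\|_a^2$ and $a(e_{i-1},v_i)=a(d_i,v_i)$. By (3.5) and (3.6),

$$a(e,v)^2=\Big(\sum_ia(d_i,t_{i-1})\Big)^2\le D\sum_i[t_{i-1}]_i^2,$$

which is (3.4).

*General solvers.* Let $r_i=P_ie_{i-1}$, so that $d_i=T_ir_i$. The right inequality in (A2) gives

$$D=\sum_i\big(2a(d_i,r_i)-\|d_i\|_a^2\big)\ge\sum_i\theta_i^{-1}\|d_i\|_a^2. \tag{3.7}$$

The left inequality gives $|a(e_{i-1},v_i)|=|a(r_i,v_i)|\le\mu_i^{-1/2}\|d_i\|_a\|v_i\|_a$. By (3.5)–(3.7),

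$$a(e,v)^2\le\Big(\sum_i\|d_i\|_a\big(\mu_i^{-1/2}\|v_i\|_a+[t_i]_i\big)\Big)^2\le D\sum_i2\theta_i\big(\mu_i^{-1}\|v_i\|_a^2+[t_i]_i^2\big),$$

which is again (3.4). □

**Theorem 3.1.** *Assume (A1), and let the solvers and $Q_k$ be as in Lemma 3.1. Then, for every $\epsilon>0$,*

$$\|E\|_a^2\le1-\frac1{K_\perp+K_{\mathcal N}}<1. \tag{3.8}$$

**Proof.** Write $e=w+\varphi$ with $w\in\mathcal N^\perp$ and $\varphi\in\mathcal N$. By orthogonality, $a(e,w)=\|w\|_a^2$ and $a(e,\varphi)=\|\varphi\|_a^2$.

By (3.3), the infimum of $Q_0+\epsilon Q_1$ over the decompositions of $w$ is at most $K_\perp\|w\|_a^2$. For decompositions of $\varphi$ within $\mathcal N$ we have $Q_0=0$, so the infimum over these is at most $\epsilon K_{\mathcal N}|\varphi|_1^2=K_{\mathcal N}\|\varphi\|_a^2$. Taking $v=w$ and then $v=\varphi$ in (3.4), we obtain

$$\|w\|_a^4\le DK_\perp\|w\|_a^2,\qquad\|\varphi\|_a^4\le DK_{\mathcal N}\|\varphi\|_a^2 .$$

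Therefore

$$\|e\|_a^2=\|w\|_a^2+\|\varphi\|_a^2\le(K_\perp+K_{\mathcal N})\big(\|e\|_a^2-\|Ee\|_a^2\big),$$

which is (3.8). □

It remains to compare (3.8) with the estimates of Ref. 8. These use $\widehat Q_k=Q_k$ from (3.1) for exact solvers, and

$$\widehat Q_k(\mathbf v)=\sum_{i=1}^J\frac{2\omega_i}{\mu_i(2-\omega_i)}\big(|v_i|_k^2+\omega_i^2|P_{i,k}t_i|_k^2\big)$$

for general solvers.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\|E\|_a^2=1-K^{-1}$ with*

$$K\le\sup_{0\ne v\in\mathcal N^\perp}\inf_{\mathbf v}\left(\frac{\widehat Q_0(\mathbf v)}{|v|_0^2}+\frac{\widehat Q_1(\mathbf v)}{|v|_1^2}\right)+\sup_{0\ne\varphi\in\mathcal N}\inf_{\boldsymbol\varphi}\frac{\widehat Q_1(\boldsymbol\varphi)}{|\varphi|_1^2}, \tag{3.9}$$

*where the infima are taken as in (3.3).*

**Proof.** By (3.8), $K\le K_\perp+K_{\mathcal N}$, so it suffices to check that $Q_k\le\widehat Q_k$ for general solvers. A zero subspace contributes nothing to either sum. If $V_i\ne\{0\}$, then (A2) gives $\mu_i^{1/2}\|x\|_a\le\|T_ix\|_a\le\omega_i\|x\|_a$ on $V_i$. Hence $\mu_i\le\omega_i^2$, as required. □

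**Remark 3.1.** Theorems 4.2 and 4.3 of Ref. 8 bound $K$ by *twice* the right-hand side of (3.9), for exact and general solvers respectively. (One exponent in Theorem 4.3 is printed as $0$ and should be $2$.) Both theorems thus follow from Corollary 3.1, with no restriction on the size of $\epsilon$. As in Ref. 8, independence of a mesh size requires a separate estimate of the constants for the discretization at hand.

## 4. An Example and the Necessity of (A1)

Consider (1.2) with exact solvers. Let $V_1=\mathcal N=\operatorname{span}\{(1,1,1)^t\}$, and let $V_2,V_3,V_4$ be the coordinate axes in their natural order. The decomposition $(\varphi,0,0,0)$ gives $K_{\mathcal N}\le1$.

For $v=(x,y,z)^t$ with $x+y+z=0$, take $v_1=0$ and split $v$ into its coordinates. Then $Q_1=|v|_1^2$ and

$$Q_0=(x-y)^2+\tfrac12(2y-z)^2+z^2=\tfrac76(x-y)^2+\tfrac43(y-z)^2\le\tfrac43|v|_0^2 .$$

Thus $K_\perp\le4/3$, and Theorem 3.1 gives $\|E\|_a^2\le4/7$ for all $\epsilon>0$.

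If $V_1$ is omitted, we have the Gauss–Seidel method, and (A1) fails. The energy inequality (3.7) shows that such a failure always destroys uniform convergence. For the additive method, see Theorem 5 of Ref. 1.

**Proposition 4.1.** *If (A2) holds and (A1) fails, then $\|E\|_a^2\ge1-C\epsilon$ with $C$ independent of $\epsilon$.*

**Proof.** Choose $e\in\mathcal N$ with $|e|_1=1$ that is $a_1$-orthogonal to every $V_i\cap\mathcal N$. On $V_i$, the functional $a_1(e,\cdot)$ vanishes wherever $|\cdot|_0$ does. Hence there is $c$, independent of $\epsilon$, with $|a_1(e,x)|\le c|x|_0\le c\|x\|_a$ for all $i$ and all $x\in V_i$.

With $D$ and $d_i$ as in Lemma 3.1 and its proof, (3.7) yields

$$D\le2a(e,e-Ee)=2\epsilon\sum_ia_1(e,d_i)\le2c\epsilon\Big(D\sum_i\theta_i\Big)^{1/2}.$$

So $D\le4c^2\epsilon^2\sum_i\theta_i$. Since $\|e\|_a^2=\epsilon$, the claim follows with $C=4c^2\sum_i\theta_i$. □

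## 5. Conclusions

Under (A1) and (A2), the parameter independent estimates of Ref. 8 follow from the single inequality (3.4), tested with the two orthogonal components of the error. No exact formula for the convergence rate is needed. Because the decompositions of the two components are never added, the factor two in the original bounds disappears as well.
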